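# Independence Metropolis Is the Only Hastings Kernel Whose Multi-Step Contrastive Divergence Has an Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD-$k$) fits an unnormalized model by comparing each data point with the state a Markov chain reaches from it in $k$ steps. A long-standing question is whether this update is the gradient of any objective. For Metropolis–Hastings chains, an objective is known when $k=1$. We settle the question for every $k\ge2$ and all Hastings kernels with a fixed proposal and a monotone acceptance function. An objective exists if and only if the kernel is the independence Metropolis sampler, up to a constant factor in its move probabilities. The objective is explicit and concave in the log weights, and it comes from a priority-sampling representation of the chain. It defines a divergence that increases with $k$ to the KL divergence, and in exponential families it gives convergence of CD-$k$ on arbitrary data without a mixing assumption. It is also a lower bound on mutual information whose optimal value strictly exceeds that of InfoNCE with the same number of negatives.

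## 1 Introduction

Fitting an unnormalized model $p_\theta\propto e^{s_\theta}$ by maximum likelihood requires expectations under $p_\theta$, which are usually intractable. Contrastive divergence (Hinton, 2002) replaces them with short simulations. Let $P$ be the data law and $M_\theta$ a Markov kernel that preserves $p_\theta$. The expected CD-$k$ update is

$$
G_k(\theta)=\mathbb E_{P}[\nabla_\theta s_\theta]-\mathbb E_{PM_\theta^k}[\nabla_\theta s_\theta]. \tag{1}
$$

Hinton obtained (1) by differentiating a difference of KL divergences and discarding one term. This left open what, if anything, the update optimizes.

Sutskever and Tieleman (2010) showed that CD-1 for restricted Boltzmann machines is not a gradient. For several other kernels, including Metropolis–Hastings, one step does give a gradient (Hyvärinen, 2006; Olmin et al., 2024; Vivier-Ardisson et al., 2025). For Metropolis–Hastings, the reason is that each one-step move probability depends on a single energy difference, and this fails from the second step on. We know of no earlier result that decides the question for these chains when $k\ge2$.

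Our starting point is an idea from language-model decoding. Kurennoy, Yarullin, and Reid (2026) represent the output of the independence sampler as the candidate with the largest *priority*, its weight divided by an independent uniform variable. They use this to compare two samplers. We use a different consequence: the law of a perturbed maximizer is the gradient of an expected maximum. If the data point enters the same contest with its weight unperturbed, the winner has exactly the law required in (1).

Our main result is that *for every $k\ge2$, independence Metropolis has a CD-$k$ objective, and essentially no other Hastings kernel does.* We make three contributions.

1. We **determine when multi-step CD has an objective**. Theorem 1 constructs the objective, and Theorem 2 proves that both the independent proposal and the Metropolis acceptance rule are necessary.

2. We **identify the divergence that CD-$k$ minimizes**. It increases to KL and is within a factor $1-(1-1/C)^k$ of KL when density ratios are at most $C$ (Theorem 3). Convergence and efficiency guarantees follow for every $k$ (Corollary 1).

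3. We show that the objective **dominates InfoNCE as a bound on mutual information**. It has the same optimal critic and a higher ceiling. For bounded density ratios its gap decays geometrically, whereas InfoNCE's gap is at least of order $1/k$ (Theorem 4).

## 2 Contrastive divergence with Hastings kernels

Let $\mathcal Y$ be a finite set with at least three elements. Let $Q$ be an irreducible stochastic matrix on $\mathcal Y$ with $Q(x,y)>0$ exactly when $Q(y,x)>0$. An *acceptance function* is a nondecreasing map $a:(0,\infty)\to(0,1]$ with $a(r)=r\,a(1/r)$. For log probabilities $u\in\mathbb R^{\mathcal Y}$, known up to a constant, the *Hastings kernel* has off-diagonal entries

$$
M_u(x,y)=Q(x,y)\,a\!\left(\frac{e^{u_y}Q(y,x)}{e^{u_x}Q(x,y)}\right), \tag{2}
$$

read as $0$ when $Q(x,y)=0$. Metropolis's rule is $a(r)=\min\{1,r\}$ and Barker's is $a(r)=r/(1+r)$. Random-scan Gibbs sampling of binary vectors is Barker's rule with single-flip proposals.

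When $u$ is the parameter and the data law is $\delta_x$, the update (1) is $\delta_x-M_u^k(x,\cdot)$. We say that **CD-$k$ has an objective** if, for each $x$, this vector field is the gradient of a function of $u$. By linearity and the chain rule, this is equivalent to (1) being a gradient for every data law and every differentiable model on $\mathcal Y$.

**Example 1.** On the path $x-y-z$, propose each neighbor with probability $1/2$ and use Metropolis's rule. Suppose $u_y<\min\{u_x,u_z\}$, and put $r=e^{u_y-u_x}$. Then $M_u^2(x,z)=r/4$ and $M_u^2(x,y)=(r/2)(1-r/2)$. The first entry has a positive derivative in $u_y$, while the second does not depend on $u_z$. The mixed derivatives disagree, so CD-2 has no objective.

**Independent proposals.** Our positive results hold on any measurable space. Fix a proposal law $q$ and write the model as $p(dy)=w(y)q(dy)/Z$, with $w>0$ and $Z=\int w\,dq<\infty$. The *independence Metropolis kernel* $M$ proposes $y'\sim q$ and moves from $y$ to $y'$ with probability $\min\{1,w(y')/w(y)\}$.

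**Lemma 1 (Priority representation from a given state).** Let $Y_1,\ldots,Y_k\sim q$ and $U_1,\ldots,U_k\sim\mathrm{Uniform}(0,1)$ be independent. Give a fixed state $y$ the key $w(y)$, and give $Y_j$ the key $w(Y_j)/U_j$. The state with the largest key has law $M^k(y,\cdot)$.

*Proof.* See Appendix A.1. ∎

**The priority objective.** For $w_0>0$ and $w_1,\ldots,w_k\ge0$, define the loss

$$
\ell_k(w_0,\ldots,w_k)=\mathbb E_U\log\max\left\{1,\frac{w_1}{w_0U_1},\ldots,\frac{w_k}{w_0U_k}\right\}. \tag{3}
$$

In terms of log weights, this is a multiclass hinge loss averaged over independent exponential margins. Let $H_k=\sum_{j=1}^k1/j$, and set

$$
J_k(P,w)=H_k-\mathbb E\,\ell_k\big(w(Y_0),\ldots,w(Y_k)\big),\qquad (Y_0,\ldots,Y_k)\sim P\otimes q^{\otimes k}. \tag{4}
$$

The objective takes values in $[-\infty,H_k]$. Rescaling $w$ leaves it unchanged, so it does not require $Z$. It vanishes for constant $w$, because the maximum of $k$ standard exponentials has mean $H_k$.

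**Lemma 2 (Evaluating the loss).** Let $m=\max_{0\le j\le k}w_j$, and let $e_j$ be the $j$th elementary symmetric polynomial. Then

$$
H_k-\ell_k=\log\frac{w_0}{m}+\sum_{j=1}^k\frac{e_j(1-w_1/m,\ldots,1-w_k/m)}{j\binom kj}, \tag{5}
$$

and

$$
0\le \ell_k-\log\frac{w_0+\cdots+w_k}{w_0}\le1. \tag{6}
$$

*Proof.* See Appendix A.2. ∎

Formula (5) takes $O(k^2)$ scalar operations and no further model evaluations.

## 3 Theoretical analysis of the CD-$k$ update

### 3.1 An objective at every step count

**Theorem 1 (Exact objective).** Let $k\ge1$, and let $M_\theta$ be the independence Metropolis kernel with proposal $q$ and weights $w_\theta=e^{s_\theta}$. Suppose that, on an open ball of parameters, $s_\theta(y)$ is continuously differentiable in $\theta$ and $\sup_\theta\|\nabla s_\theta\|$ is integrable under $P$ and $q$. If $J_k(P,w_\theta)$ is finite at one point of the ball, then throughout the ball

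$$
G_k(\theta)=\nabla_\theta J_k(P,w_\theta).
$$

Moreover, $J_k(P,e^s)$ is concave in the function $s$.

*Proof.* See Appendix A.2. ∎

The data law is arbitrary. It may be an empirical distribution, and the model may be misspecified.

### 3.2 No other Hastings kernel has an objective

**Theorem 2 (Classification).** Fix any $k\ge2$ and a Hastings kernel (2). CD-$k$ has an objective if and only if both of the following hold:

1. For each $y$, the entry $Q(x,y)$ is the same for all $x\ne y$.
2. The acceptance function is $a(r)=a(1)\min\{1,r\}$.

In that case, the off-diagonal entries of $M_u$ are a constant multiple of those of an independence Metropolis kernel. Otherwise, the update in $u$ fails to be a gradient for almost every data law in the simplex.

*Proof idea.* A gradient field has zero circulation around every rectangle. We reduce to three states and take two limits. Making one state absorbing shows that its entry probability cannot depend on the current state. Making one state nearly impossible, while the other two have equal weight, forces $a(1)=a(\infty)$. Appendix A.3 gives the details. ∎

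### 3.3 Comparison with maximum likelihood

Suppose that $P$ has density $w_*=dP/dq$, and normalize the model weights so that $w=dp/dq$. Define

$$
\mathcal C_k(P\|p)=J_k(P,w_*)-J_k(P,w).
$$

The first term is finite and does not involve the model. By Theorem 1, CD-$k$ is gradient descent on $\mathcal C_k(P\|p_\theta)$, with no discarded term.

**Theorem 3 (The divergence minimized by CD-$k$).** The sequence $\mathcal C_k(P\|p)$ is nonnegative and nondecreasing in $k$, with limit $\mathrm{KL}(P\|p)$. For each $k\ge1$, it vanishes only when $P=p$. If $w_*\le C$ and $w\le C$, then

$$
\big[1-(1-1/C)^k\big]\,\mathrm{KL}(P\|p)\le\mathcal C_k(P\|p)\le\mathrm{KL}(P\|p). \tag{7}
$$

*Proof.* See Appendix A.4. ∎

In particular, suppose the bound $C$ holds for the data and throughout a model class. Then every global maximizer $\widehat p$ of the objective over that class satisfies

$$
\mathrm{KL}(P\|\widehat p)\le\frac{\inf_\theta\mathrm{KL}(P\|p_\theta)}{1-(1-1/C)^k}.
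$$

In exponential families, the usual stochastic CD-$k$ iteration finds such a maximizer.

**Corollary 1 (Convergence and efficiency).** Let $w_\theta=v\,e^{\theta^\top T}$, where $v>0$ is $q$-integrable and $T$ is bounded. Let $\Theta\subset\mathbb R^d$ be compact and convex, and fix any $k\ge1$.

(a) Let $P$ be any data law with finite objective, such as the empirical law of a finite data set. At iteration $t$, draw $X_t\sim P$ and $X_t'\sim M_{\theta_t}^k(X_t,\cdot)$, and set

$$
\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t+\eta_t[T(X_t)-T(X_t')]\big).
$$

If the positive step sizes satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\theta_t$ converges almost surely to a maximizer of $J_k(P,w_\theta)$ over $\Theta$.

(b) Suppose the data are $n$ iid draws from $p_{\theta_*}$, with $\theta_*$ interior to $\Theta$ and nonsingular Fisher information $\mathcal I$. A maximizer $\widehat\theta_n$ for their empirical law satisfies

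$$
\sqrt n(\widehat\theta_n-\theta_*)\Rightarrow N(0,\Sigma_k),\qquad \Sigma_k\preceq A_k^{-1},
$$

where the positive definite matrices $A_k$ increase to $\mathcal I$. If $dp_{\theta_*}/dq\le C$, then $\Sigma_k\preceq[1-(1-1/C)^k]^{-1}\mathcal I^{-1}$.

*Proof.* See Appendix A.5. ∎

Only the final inequality needs bounded weights. The other statements hold even when the chain has no spectral gap.

### 3.4 Dominance over InfoNCE

We now regard $w$ as a *critic*: any nonnegative measurable function that is positive $P$-almost surely. With the same samples as in (4), InfoNCE (van den Oord et al., 2018) is

$$
I_k^{\rm NCE}(P,w)=\mathbb E\log\frac{(k+1)\,w(Y_0)}{w(Y_0)+\cdots+w(Y_k)}.
$$

It is a lower bound on $\mathrm{KL}(P\|q)$ and cannot exceed $\log(k+1)$. Taking $P=P_{Y\mid X=x}$ and $q=P_Y$, then averaging over $x$, turns such a bound into a bound on mutual information.

**Theorem 4 (Dominance at every number of negatives).** Let $k\ge1$, $P\ll q$, and $P\ne q$. Both objectives are maximized by the critic $w_*$, and

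$$
\max_w I_k^{\rm NCE}(P,w)<\max_wJ_k(P,w)=\mathcal C_k(P\|q)\le\mathrm{KL}(P\|q).
$$

If $w_*\le C$, then

$$
\mathrm{KL}(P\|q)-\max_wJ_k\le(1-1/C)^k\,\mathrm{KL}(P\|q),
\qquad
\mathrm{KL}(P\|q)-\max_wI_k^{\rm NCE}\ge\frac{\chi^2(P\|q)}{2C(k+1)}.
$$

*Proof.* See Appendix A.6. ∎

By (6), the difference between the two single-pool estimates lies in an interval of length $1$. Their standard deviations therefore differ by at most $1/2$.

For an example, let $P$ be $q$ conditioned on a set of mass $\alpha$. Formula (5) gives $\mathcal C_k(P\|q)=\sum_{j=1}^k(1-\alpha)^j/j$. As $\alpha\to0$, this approaches $H_k>\log(k+1)$.

Song and Ermon (2020) use the case $\alpha=1/2$, $k=2$ to show that reweighting InfoNCE to raise its ceiling can destroy the bound. The true value is $\log 2\approx0.693$, and their reweighted objective gives $0.72$. Here InfoNCE gives $0.477$ and $J_2$ gives $0.625$.

No further uniform improvement of this kind is possible.

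**Proposition 1 (Admissibility).** Let $\psi:(0,\infty)^{k+1}\to\mathbb R$ be invariant under common rescaling of its arguments. Put $D(P\|q)=\mathbb E\,\psi(w_*(Y_0),\ldots,w_*(Y_k))$. If $\mathcal C_k(P\|q)\le D(P\|q)\le\mathrm{KL}(P\|q)$ for all positive laws $P,q$ on finite sets, then $D(P\|q)=\mathcal C_k(P\|q)$ for all of them.

*Proof.* See Appendix A.6. ∎

### 3.5 Scope

Theorem 2 concerns proposals that do not depend on the parameter. It does not classify Langevin, Hamiltonian, or block Gibbs kernels. Its negative half rules out an objective for the full model, although particular submodels may still have one. The constant $C$ can be exponentially large in the dimension. We make no empirical claim about training speed or representation quality.

## 4 Related work

**Objectives for contrastive divergence.** One-step CD has been connected to pseudolikelihood (Hyvärinen, 2006) and minimum probability flow (Sohl-Dickstein et al., 2011). Olmin et al. (2024) identify conditional and ranking noise-contrastive estimation with CD-1 for Barker and importance-resampling kernels. The closest result is that of Vivier-Ardisson et al. (2025), who obtain a convex loss for one Metropolis–Hastings step. Thus the existence of an objective for $k=1$ is not new. Yair and Michaeli (2021) interpret CD as one player's move in an adversarial game. The chain is held fixed during differentiation there, so this does not give a potential for (1).

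**Convergence of contrastive divergence.** Jiang et al. (2018) and Glaser et al. (2024) prove rates in well-specified exponential families when the number of steps is large enough relative to the chain's mixing. They allow more general kernels than Corollary 1. For independent proposals, our result removes the condition on the number of steps, and its convergence statement also allows misspecification.

**The independence sampler.** Smith and Tierney (1996) computed its exact transition probabilities, and Lemma 1 is a probabilistic form of their formula. Priority sampling is due to Duffield et al. (2007), and its connection with the sampler is Lemma 2 of Kurennoy et al. (2026). Our proof of Lemma 1 combines their threshold representation (Lemma 4) with their nested refresh kernels (Appendix B.1). Proposition 1 adapts their rigidity argument (Theorem 5). Differentiating an expected perturbed maximum is standard (Berthet et al., 2020).

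**Contrastive bounds on mutual information.** Poole et al. (2019) raise InfoNCE's ceiling with a learned baseline. Song and Ermon (2020) do so by sharing a normalizer across a batch of positive examples. These ceilings can exceed $H_k$, but both methods use more than one positive example's own self-normalized pool. Ryu et al. (2025) develop contrastive objectives from proper scoring rules, and estimate mutual information by a plug-in rule that need not be a lower bound. Since $H_k\le1+\log k$, our result is consistent with the logarithmic limits of McAllester and Stratos (2020).

## 5 Conclusion

Among the Hastings kernels (2), multi-step contrastive divergence is a gradient method exactly for independence Metropolis and its constant rescalings. The priority representation supplies the objective. That objective approaches maximum likelihood as the number of steps grows, and it improves on InfoNCE at every step count. Whether any useful parameter-dependent proposal also has a multi-step objective remains open.

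## References

- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 2007.
- P. Glaser, K. H. Huang, and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
- A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Computation*, 2006.
- B. Jiang, T.-Y. Wu, Y. Jin, and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 2018.
- A. Kurennoy, R. Yarullin, and F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.
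- D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
- W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, 1992.
- A. Olmin, J. Lindqvist, L. Svensson, and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. *AISTATS*, 2024.
- A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- J. J. Ryu, P. Yeddanapudi, X. Xu, and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
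- R. L. Smith and L. Tierney. Exact transition probabilities for the independence Metropolis sampler. Technical report, 1996.
- J. Sohl-Dickstein, P. Battaglino, and M. R. DeWeese. Minimum probability flow learning. *ICML*, 2011.
- J. Song and S. Ermon. Multi-label contrastive predictive coding. *NeurIPS*, 2020.
- I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.
- G. Vivier-Ardisson, M. Blondel, and A. Parmentier. Learning with local search MCMC layers. arXiv preprint, 2025.
- O. Yair and T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021.

## A Proofs of the main results

We first prove the priority representation and differentiate it. The classification follows. The remaining results rest on a formula for the objective along the line segment from the model to the data law.

### A.1 Priority representation and nested projections

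*Proof of Lemma 1.* Put $\Lambda_j=w(Y_j)/U_j$. The pair $(Y_j,\Lambda_j)$ has law

$$
q(dy)\,w(y)\lambda^{-2}\mathbf 1\{w(y)<\lambda\}\,d\lambda .
$$

Given $\Lambda_j=\lambda$, the candidate therefore has law $p(\cdot\mid w<\lambda)$. The conditioning set has positive mass for almost every key. For such $\lambda$, define

$$
\Pi_\lambda f(y)=
\begin{cases}
\mathbb E_p[f\mid w<\lambda],&w(y)<\lambda,\\
f(y),&w(y)\ge\lambda.
\end{cases}
$$

A Metropolis step from $y$ accepts $Y_1$ when $U_1<w(Y_1)/w(y)$, that is, when $\Lambda_1>w(y)$. Hence $M=\mathbb E\,\Pi_{\Lambda_1}$.

The sets $\{w<\lambda\}$ are nested, so $\Pi_\lambda\Pi_\mu=\Pi_{\max\{\lambda,\mu\}}$. Independence of the keys now gives

$$
M^k=\mathbb E\,\Pi_{\Lambda_k^*},\qquad \Lambda_k^*=\max_{1\le j\le k}\Lambda_j. \tag{8}
$$

Now condition the priority contest on all its keys. The winner is $y$ if $\Lambda_k^*\le w(y)$. Otherwise it has law $p(\cdot\mid w<\Lambda_k^*)$. Its conditional law is thus $\Pi_{\Lambda_k^*}(y,\cdot)$, and (8) completes the proof. ∎

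**Lemma 3 (Dirichlet forms).** On $L^2(p)$, the operator $M^k$ is self-adjoint and $0\preceq M^k\preceq I$. For nonzero $f$ with $\mathbb E_pf=0$, the quantity

$$
\mathcal E_k(f)=\langle f,(I-M^k)f\rangle_p
$$

is positive for $k\ge1$ and increases to $\|f\|_p^2$. If $dp/dq\le C$, then $\mathcal E_k(f)\ge[1-(1-1/C)^k]\|f\|_p^2$.

*Proof.* Normalize $Z=1$. Each $\Pi_\lambda$ is a conditional expectation and hence an orthogonal projection. The first claim follows from (8), which also gives

$$
\mathcal E_k(f)=\|f\|_p^2-\mathbb E\|\Pi_{\Lambda_k^*}f\|_p^2.
$$

The projections decrease with $\lambda$, and

$$
\|\Pi_\lambda f\|_p^2=\frac{\big(\int_{w<\lambda}f\,dp\big)^2}{p(w<\lambda)}+\int_{w\ge\lambda}f^2\,dp\longrightarrow0
\qquad(\lambda\to\infty).
$$

A key has unbounded support, which proves positivity. It also follows that $\Lambda_k^*\uparrow\infty$ almost surely, which proves monotonicity and the limit.

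If $w\le C$, then $\Pr(\Lambda_j>C)=\mathbb E_q w/C=1/C$, and $\Pi_\lambda f=0$ for $\lambda>C$. Therefore $\mathbb E\|\Pi_{\Lambda_k^*}f\|_p^2\le(1-1/C)^k\|f\|_p^2$. ∎

### A.2 The loss and proof of Theorem 1

*Proof of Lemma 2.* Let $R=\max\{w_0,w_1/U_1,\ldots,w_k/U_k\}$, so that $\ell_k=\mathbb E\log(R/w_0)$. For $t>0$,

$$
\Pr(R<1/t)=\mathbf 1\{tw_0<1\}\prod_{j=1}^k(1-tw_j)_+. \tag{9}
$$

Since $R\ge m$, integrating its tail gives

$$
\mathbb E\log(R/m)=\int_0^1\Big[1-\prod_{j=1}^k(1-t+tx_j)\Big]\frac{dt}t,\qquad x_j=1-\frac{w_j}m .
$$

The product equals $\sum_{j=0}^ke_j(x)t^j(1-t)^{k-j}$. Formula (5) follows from

$$
\int_0^1\frac{1-(1-t)^k}{t}\,dt=H_k,\qquad
\int_0^1t^{j-1}(1-t)^{k-j}\,dt=\frac1{j\binom kj}.
$$

For (6), let $S=\sum_{j\ge1}w_j$. Equation (9) gives

$$
\ell_k=\int_0^{1/w_0}\Big[1-\prod_{j=1}^k(1-tw_j)_+\Big]\frac{dt}t .
$$

The bracket is at least $1-e^{-tS}\ge tS/(1+tS)$ and at most $\min\{1,tS\}$. The lower bound integrates to $\log(1+S/w_0)$. The upper bound integrates to $S/w_0$ if $S\le w_0$ and to $1+\log(S/w_0)$ otherwise. Both values are at most $1+\log(1+S/w_0)$. ∎

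*Proof of Theorem 1.* Put $E_0=0$ and $E_j=-\log U_j$ for $j\ge1$. Then $J_k(P,w_\theta)=H_k-\mathbb EL(\theta)$, where

$$
L(\theta)=\max_{0\le j\le k}\{s_\theta(Y_j)+E_j\}-s_\theta(Y_0).
$$

This expression is convex in $s$, which proves concavity.

The function $L$ is Lipschitz in $\theta$ with the integrable constant $2\sum_{j=0}^k\sup_\theta\|\nabla s_\theta(Y_j)\|$. The objective is therefore finite throughout the ball. At each fixed $\theta$, the maximizing index $j^*$ is almost surely unique, so

$$
\nabla L(\theta)=\nabla s_\theta(Y_{j^*})-\nabla s_\theta(Y_0)
$$

almost surely. Dominated convergence permits differentiation under the expectation. By Lemma 1, $Y_{j^*}$ has law $PM_\theta^k$, so the gradient of $J_k$ is (1). ∎

### A.3 Proof of Theorem 2

**Sufficiency.** Under conditions 1 and 2, $M_u=(1-c)I+c\widetilde M_u$ for an independence Metropolis kernel $\widetilde M_u$ and a constant $c>0$ that does not depend on $u$. Thus

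$$
I-M_u^k=\sum_{j=1}^k\binom kjc^j(1-c)^{k-j}(I-\widetilde M_u^j).
$$

Every row of every term is a gradient by Theorem 1.

**Necessity.** The function $a$ is nondecreasing, and $a(r)/r=a(1/r)$ is nonincreasing. It follows that $a$ is continuous. Its limit $a_\infty$ at infinity lies in $(0,1]$, and $a(r)/r\to a_\infty$ as $r\downarrow0$.

**Step 1: Reduce to three states.** Fix distinct $x,y,z$. Write $N_y=M_u^k(x,y)$ and $N_z=M_u^k(x,z)$ as functions of $(\alpha,\beta)=(u_y,u_z)$. They are continuous partial derivatives of one function, so

$$
\int_{\alpha_0}^{\alpha_1}[N_y(\alpha,\beta_1)-N_y(\alpha,\beta_0)]\,d\alpha
=\int_{\beta_0}^{\beta_1}[N_z(\alpha_1,\beta)-N_z(\alpha_0,\beta)]\,d\beta. \tag{10}
$$

Send every coordinate outside $\{x,y,z\}$ to $-\infty$. The probability of leaving these three states within $k$ steps tends to $0$. By bounded convergence, (10) holds for the three-state chain that rejects all outside proposals. We use that chain from now on.

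**Step 2: Identify the proposal.** Suppose $Q(x,y)>0$. In (10), take $\beta_1=\beta_0+1$ and let $\beta_0\to\infty$. The state $z$ becomes absorbing. It is entered from $x$ and $y$ with probabilities

$$
\kappa_x=a_\infty Q(x,z),\qquad \kappa_y=a_\infty Q(y,z).
$$

The left side of (10) tends to $0$. The limiting absorption probability $N_z(\alpha,\infty)$ therefore does not depend on $\alpha$.

In this limiting chain, started at $x$, let $S_t$ be the probability of not being absorbed by time $t$. Let $v_t$ be the probability of being at $y$ at time $t$. Then $S_0=1$, $v_0=0$, and

$$
S_{t+1}=(1-\kappa_x)S_t-(\kappa_y-\kappa_x)v_t .
$$

Solving the recursion gives

$$
S_k=(1-\kappa_x)^k-(\kappa_y-\kappa_x)\sum_{t=1}^{k-1}(1-\kappa_x)^{k-1-t}v_t .
$$

For finite $\alpha$, the sum is positive because $k\ge2$, $v_1>0$, and $\kappa_x\le1-Q(x,y)<1$. As $\alpha\to-\infty$, the probability of entering $y$ vanishes, so the sum tends to $0$. Since $S_k=1-N_z(\alpha,\infty)$ is constant, $\kappa_x=\kappa_y$.

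We have shown that adjacent states $x,y$ satisfy $Q(x,z)=Q(y,z)$ for every third state $z$. In particular, two distinct neighbors of a state are adjacent. The proposal graph is connected, so it is complete. Condition 1 follows.

**Step 3: Expand around a rare state.** For each state $j$, put $\gamma_j=a_\infty Q(i,j)>0$, where $i\ne j$. Also put $w_j=e^{u_j}/\gamma_j$ and $b=a/a_\infty$. The move probabilities are now

$$
M(i,j)=\gamma_j\,b(w_j/w_i),
$$

and the chain is reversible with respect to $(\gamma_jw_j)_j$.

Set $(w_x,w_y,w_z)=(1,\varepsilon,r)$ and regard $N_y,N_z$ as functions of $(\varepsilon,r)$. As $\varepsilon\downarrow0$, for $i\in\{x,z\}$,

$$
M(i,y)=\varepsilon\gamma_y/w_i+o(\varepsilon),\qquad M(y,i)=\gamma_i+o(1).
$$

Expand $N_y$ and $N_z$ as finite sums over paths from $x$. A path that visits $y$ contains a factor $M(i,y)$. A path that avoids $y$ depends on $\varepsilon$ only through its holding probabilities, which are affine in $M(i,y)$. Consequently there are continuous functions $g,h$ with

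$$
N_y(\varepsilon,r)=\varepsilon g(r)+o(\varepsilon),\qquad
N_z(\varepsilon,r)=N_z(0,r)+\varepsilon h(r)+o(\varepsilon),
$$

locally uniformly in $r>0$.

In (10), let $\alpha_0\to-\infty$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain $g(r)-g(1)=\int_1^rh(\rho)\,d\rho/\rho$. Hence

$$
g'(1)=h(1). \tag{11}
$$

**Step 4: Identify the acceptance function.** Suppose that $b_1:=b(1)<1$. Define

$$
\sigma=\gamma_x+\gamma_z,\qquad \Gamma=\sum_{t=0}^{k-1}(1-\sigma)^t.
$$

Note that $0<\sigma\le Q(y,x)+Q(y,z)\le1$. We compute both sides of (11).

First take $r=1$, and put $\eta=\gamma_yb(\varepsilon)$. For small $\varepsilon$, a step from $x$ or $z$ has three possible outcomes:

- With probability $\eta$, move to $y$.
- With probability $b_1\sigma$, redraw a state in $\{x,z\}$ from $(\gamma_x,\gamma_z)/\sigma$.
- Otherwise, do nothing.

Returns from $y$ also have law $(\gamma_x,\gamma_z)/\sigma$. Therefore

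$$
N_z(\varepsilon,1)=\frac{\gamma_z}{\sigma}\Big[1-N_y(\varepsilon,1)-(1-b_1\sigma-\eta)^k\Big].
$$

Summing over the time of entry into $y$ gives $N_y(\varepsilon,1)=\varepsilon\gamma_y\Gamma+o(\varepsilon)$. Thus

$$
h(1)=\frac{\gamma_y\gamma_z}{\sigma}\Big[k(1-b_1\sigma)^{k-1}-\Gamma\Big]. \tag{12}
$$

For general $r$, reversibility gives $N_y=(\varepsilon\gamma_y/\gamma_x)M^k(y,x)$. In the limit $\varepsilon\downarrow0$, a chain started at $y$ leaves at step $t+1$ with probability $\sigma(1-\sigma)^t$ and never returns. It lands at $x$ with probability $\gamma_x/\sigma$. It then follows a two-state chain whose stationary mass at $x$ and second eigenvalue are

$$
\pi(r)=\frac{\gamma_x}{\gamma_x+\gamma_zr},\qquad \mu(r)=1-\gamma_zb(r)-\gamma_xb(1/r).
$$

It follows that

$$
g(r)=\frac{\gamma_y}{\gamma_x}\Big[\sigma\pi(r)\Gamma+\big(\gamma_x-\sigma\pi(r)\big)\sum_{t=0}^{k-1}(1-\sigma)^t\mu(r)^{k-1-t}\Big].
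$$

The factor $\gamma_x-\sigma\pi(r)$ vanishes at $r=1$, so continuity of $\mu$ suffices to differentiate there. Using $\pi'(1)=-\gamma_x\gamma_z/\sigma^2$ and $\mu(1)=1-b_1\sigma$, we get

$$
g'(1)=\frac{\gamma_y\gamma_z}{\sigma}\Big[\sum_{t=0}^{k-1}(1-\sigma)^t(1-b_1\sigma)^{k-1-t}-\Gamma\Big]. \tag{13}
$$

Because $0\le1-\sigma<1-b_1\sigma$ and $k\ge2$, the sum in (13) is strictly less than $k(1-b_1\sigma)^{k-1}$. Together with (12), this contradicts (11).

Hence $b(1)=1$. Monotonicity gives $b=1$ on $[1,\infty)$, and $b(r)=r\,b(1/r)$ gives $b(r)=r$ on $(0,1]$. This is condition 2.

**Generic data laws.** The signed measures $P$ for which $u\mapsto P-PM_u^k$ is a gradient form a linear subspace. If either condition fails, that subspace omits some $\delta_x$. Its intersection with the simplex then has measure zero. ∎

### A.4 Proof of Theorem 3

For $0\le\tau\le1$, let $w_\tau=(1-\tau)w+\tau w_*$ and $p_\tau=w_\tau q$. For $0<\tau<1$, let $M_\tau$ be the corresponding kernel and put

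$$
f_\tau=\partial_\tau\log w_\tau=\frac{w_*-w}{w_\tau}.
$$

This function has mean zero under $p_\tau$ and lies between $-1/(1-\tau)$ and $1/\tau$.

**Step 1: Continuity at the endpoints.** Write $J_k(P,w_\tau)=H_k-\mathbb EL_\tau$, where $L_\tau$ is the logarithm of the maximum in (3). Almost surely, $L_\tau$ is nonnegative and continuous on $[0,1]$.

For $\tau\ge\tau_0>0$ and $j\ge1$,

$$
\frac{w_\tau(Y_j)}{w_\tau(Y_0)}\le\frac{w(Y_j)+w_*(Y_j)}{\tau_0\,w_*(Y_0)}.
$$

The right side has mean at most $2/\tau_0$, since $\mathbb E_P[1/w_*]\le1$. Using $\log x\le x$, we obtain an integrable bound on $L_\tau$. The objective is therefore finite and continuous on $(0,1]$.

Each ratio $w_\tau(Y_j)/w_\tau(Y_0)$ lies between its values at $\tau=0$ and $\tau=1$. Hence $L_\tau\le\max\{L_0,L_1\}$. As $\tau\downarrow0$, it follows that $\mathbb EL_\tau\to\mathbb EL_0$. This uses dominated convergence if $\mathbb EL_0<\infty$ and Fatou's lemma otherwise.

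**Step 2: Integrate the CD update.** On compact subintervals of $(0,1)$, the objective is Lipschitz and Theorem 1 applies. We have $dP/dp_\tau=1+(1-\tau)f_\tau$, and $M_\tau$ preserves $p_\tau$. Thus

$$
\frac{d}{d\tau}J_k(P,w_\tau)=\mathbb E_P\big[(I-M_\tau^k)f_\tau\big]
=(1-\tau)\langle f_\tau,(I-M_\tau^k)f_\tau\rangle_{p_\tau}.
$$

The derivative is nonnegative by Lemma 3. Integrating and using Step 1 gives

$$
\mathcal C_k(P\|p)=\int_0^1(1-\tau)\,\langle f_\tau,(I-M_\tau^k)f_\tau\rangle_{p_\tau}\,d\tau. \tag{14}
$$

**Step 3: Compare with KL.** Taylor's formula for $x\log x$ gives, pointwise,

$$
w_*\log\frac{w_*}{w}-w_*+w=\int_0^1(1-\tau)\frac{(w_*-w)^2}{w_\tau}\,d\tau .
$$

This also holds where $w_*=0$. Integration against $q$ yields

$$
\mathrm{KL}(P\|p)=\int_0^1(1-\tau)\,\|f_\tau\|_{p_\tau}^2\,d\tau. \tag{15}
$$

Apply Lemma 3 to the integrands of (14) and (15). Nonnegativity and monotonicity are immediate, and monotone convergence gives the limit. If $P\ne p$, every $f_\tau$ is nonzero, so (14) is positive. If $w,w_*\le C$, then $w_\tau\le C$ for all $\tau$, and (7) follows. ∎

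### A.5 Proof of Corollary 1

Write $J(\theta)=J_k(P,w_\theta)$ and $B=\sup\|T\|$. By Theorem 1, $J$ is concave and $2B$-Lipschitz, with gradient $\mathbb E_P[(I-M_\theta^k)T]$. For an empirical law it is finite by (6), because $w_\theta$ is $q$-integrable.

**Part (a).** For any maximizer $\theta^\circ$ over $\Theta$, concavity and nonexpansiveness of the projection give

$$
\mathbb E\big[\|\theta_{t+1}-\theta^\circ\|^2\mid\theta_t\big]
\le\|\theta_t-\theta^\circ\|^2-2\eta_t[J(\theta^\circ)-J(\theta_t)]+4B^2\eta_t^2.
$$

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted variables satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-D_t+c_t$ with $\sum c_t<\infty$, then almost surely $V_t$ converges and $\sum D_t<\infty$.

Apply it to a countable dense set of maximizers. Almost surely, $\|\theta_t-\theta^\circ\|$ then converges for every maximizer. Since $\sum\eta_t=\infty$, a subsequence of $J(\theta_t)$ tends to the maximum. By compactness, a further subsequence of $\theta_t$ tends to a maximizer. The distance to that maximizer converges along the whole sequence, so its limit is $0$.

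**Part (b).** We use the theorem of Niemiro (1992), stated for maximization. Suppose a per-observation criterion is concave on $\mathbb R^d$ and has a finite expectation with a unique maximizer $\theta_*$. Suppose its gradient is square integrable near $\theta_*$, and its expectation is twice differentiable at $\theta_*$ with Hessian $-A\prec0$. Then the empirical maximizer is asymptotically normal with covariance $A^{-1}VA^{-1}$, where $V$ is the covariance of the gradient at $\theta_*$.

Here the criterion is $J_k(\delta_y,w_\theta)$, whose gradient $(I-M_\theta^k)T(y)$ is bounded. Take $P=p_{\theta_*}$ and center $T$ under $P$, which changes neither the model nor the criterion. The population objective is finite. By Theorem 3 and $\mathcal I\succ0$, its unique maximizer is $\theta_*$.

Since $M_\theta$ preserves $p_\theta$,

$$
\nabla J(\theta)=\int(I-M_\theta^k)T\;d(P-p_\theta).
$$

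Uniformly in $y$, we have $dp_\theta/dP=1+(\theta-\theta_*)^\top T+O(\|\theta-\theta_*\|^2)$. The acceptance probabilities are $2B$-Lipschitz in $\theta$, so $M_\theta^kT=M_{\theta_*}^kT+O(\|\theta-\theta_*\|)$ uniformly. Therefore

$$
\nabla J(\theta)=-A_k(\theta-\theta_*)+O(\|\theta-\theta_*\|^2),\qquad
(A_k)_{ij}=\langle T_i,(I-M_{\theta_*}^k)T_j\rangle_P.
$$

The gradient covariance has entries $V_{ij}=\langle T_i,(I-M_{\theta_*}^k)^2T_j\rangle_P$. Because $0\preceq I-M_{\theta_*}^k\preceq I$, we have $V\preceq A_k$.

Lemma 3 shows that $A_k\succ0$ and $A_k\uparrow\mathcal I$. Under the density bound it also gives $A_k\succeq[1-(1-1/C)^k]\mathcal I$. The claims follow from $\Sigma_k=A_k^{-1}VA_k^{-1}\preceq A_k^{-1}$. ∎

### A.6 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.*

**Step 1: Optimal critics.** Theorem 3 gives $J_k(P,w)\le J_k(P,w_*)$ for positive integrable $w$. For a general critic with finite objective, clip its values to $[1/n,n]$. Each clipped ratio lies between the original ratio and $1$, so dominated convergence extends the inequality. The case $J_k=-\infty$ is trivial.

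Since $J_k(P,1)=0$, the maximum equals $\mathcal C_k(P\|q)$. Theorem 3 with $p=q$ gives the upper bound by KL and the geometric gap.

For InfoNCE, draw $Y_0,\ldots,Y_k$ iid from $q$ and write $W_i=w_*(Y_i)$. A change of measure and exchangeability give

$$
I_k^{\rm NCE}(P,w)=\log(k+1)+\frac1{k+1}\,\mathbb E\sum_{i=0}^kW_i\log\frac{w(Y_i)}{\sum_jw(Y_j)},
$$

where terms with $W_i=0$ are omitted. By Gibbs' inequality, $w_*$ maximizes the sum on every pool.

**Step 2: Compare the objectives on one pool.** Fix $w_0,\ldots,w_k\ge0$ with mean $\bar w>0$. Define

$$
R_i=\max\Big\{w_i,\max_{j\ne i}\frac{w_j}{U_j}\Big\},\qquad
\Delta_i=H_k+\log\bar w-\mathbb E_U\log R_i .
$$

When $i$ is the positive example, $\Delta_i$ is the priority estimate minus the InfoNCE estimate. It is bounded by (6). Put

$$
F(t)=\prod_{j=0}^k(1-tw_j)_+,\qquad \bar F(t)=(1-t\bar w)_+^{k+1}.
$$

The number $H_k+\log\bar w$ is the value of $\mathbb E\log R_i$ for a pool whose weights all equal $\bar w$. Integrating the difference of the two distribution functions (9) therefore gives

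$$
\Delta_i=\int_0^\infty\Big[\mathbf 1\{tw_i<1\}\prod_{j\ne i}(1-tw_j)_+-(1-t\bar w)_+^k\Big]\frac{dt}t.
$$

After multiplying by $w_i$ and summing over $i$, the bracket becomes $\bar F'(t)-F'(t)$ almost everywhere. The function $\bar F-F$ is Lipschitz, has bounded support, and is $O(t^2)$ at $0$. Integration by parts yields

$$
\sum_{i=0}^kw_i\Delta_i=\int_0^\infty\frac{\bar F(t)-F(t)}{t^2}\,dt. \tag{16}
$$

The arithmetic–geometric mean inequality gives $\bar F\ge F$. The inequality is strict for small $t>0$ unless all weights are equal.

**Step 3: Average over pools.** With the iid weights of Step 1,

$$
J_k(P,w_*)-I_k^{\rm NCE}(P,w_*)=\frac1{k+1}\,\mathbb E\sum_iW_i\Delta_i .
$$

Since $P\ne q$, the weights are unequal with positive probability. By (16), the difference is positive.

Finally, suppose $w_*\le C$, and let $\overline W$ be the mean of $W_0,\ldots,W_k$. Exchangeability gives

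$$
\mathrm{KL}(P\|q)-I_k^{\rm NCE}(P,w_*)=\mathbb E[\overline W\log\overline W].
$$

On $[0,C]$, we have $x\log x\ge x-1+(x-1)^2/(2C)$. The stated lower bound follows from $\mathbb E\overline W=1$ and $\operatorname{var}\overline W=\chi^2(P\|q)/(k+1)$. ∎

*Proof of Proposition 1.* Let $S(w_0,\ldots,w_k)$ be the average of $w_0(\psi-H_k+\ell_k)$ over all permutations of the arguments. Take a finitely supported law $q$ on $(0,\infty)$ with mean $Z$, and let $P(dx)=x\,q(dx)/Z$. Scale invariance gives

$$
\int S\,dq^{\otimes(k+1)}=Z\,[D(P\|q)-\mathcal C_k(P\|q)]. \tag{17}
$$

Fix $m>0$ and a finitely supported law $\nu$ on $(0,m]$. Take $q=(1-\varepsilon)\delta_m+\varepsilon\nu$. The density ratio is at most $C=m/Z$, so $1-1/C\le\varepsilon$. Also, $\mathrm{KL}(P\|q)\to0$ as $\varepsilon\downarrow0$. By the hypothesis and (7), the quantity in (17) is $o(\varepsilon^k)$.

Its left side equals

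$$
\sum_{j=0}^{k+1}\binom{k+1}{j}\varepsilon^j(1-\varepsilon)^{k+1-j}\int S(x_1,\ldots,x_j,m,\ldots,m)\,d\nu^{\otimes j}.
$$

The integrals with $j=0,\ldots,k$ must therefore vanish in turn.

Given $x_1,\ldots,x_k\in(0,m]$, choose $\nu$ proportional to $\sum_it_i\delta_{x_i}$. The case $j=k$ gives a homogeneous polynomial in $t_1,\ldots,t_k$ that vanishes on the positive orthant. Its coefficient of $t_1\cdots t_k$ is $k!\,S(x_1,\ldots,x_k,m)$, which is thus $0$.

Every pool has a largest entry, so $S$ vanishes identically. For any positive pair on a finite set, $D-\mathcal C_k$ is the expectation of $S$ at iid copies of $w_*(Y)$ with $Y\sim q$. Hence $D=\mathcal C_k$. ∎
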